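# NO LINK MISSING: HOW MANY NEIGHBORS MAKE THE DENSITY-BASED HIERARCHY EXACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The clusterings of DBSCAN* and HDBSCAN come from a minimum spanning tree (MST) under the mutual-reachability distance with a density parameter $\mu$. Fast implementations compute this tree from a $k$-nearest-neighbor graph. A recent finite-sample theorem shows that the result is exact at one cut, provided that the clusters are separated by empty space, $\mu$ is at least logarithmic in the sample size $n$, and $k$ is exponential in the dimension $d$. We prove exactness at all thresholds simultaneously and determine how many neighbors it takes. For every Gaussian mixture in dimension $d\ge2$, and for a larger class of smooth densities, the least sufficient $k$ is with high probability
$$\mu+\Theta\!\left((\mu+\log n)^{\frac{d-1}{2d}}(\log n)^{\frac{d+1}{2d}}\right).$$
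This holds for every $\mu$ from $1$ up to a power of $n$, however much the components overlap. A second theorem needs no smoothness, allows background noise, and has constants that do not depend on the dimension. It applies in particular under the assumptions of the earlier theorem.

## 1 INTRODUCTION

Density-based clustering groups points that can be reached from each other by short steps through dense regions (Ester et al., 1996; Campello et al., 2013). Varying the step length produces a hierarchy, which is stored in an MST of the complete mutual-reachability graph. On large datasets, this graph is replaced by a nearest-neighbor graph. The replacement may lose an edge of the tree and thereby split a cluster.

Anonymous (2027) gives a check that detects such a loss at one threshold, and a hierarchy check that detects it at all thresholds above a given one. The main finite-sample result of that paper (Theorem 2 there, stated formally as Theorem 3) says when the first check passes. It has four restrictions. It concerns a single cut. The density must vanish outside well-separated clusters. The parameter $\mu$ must be at least of order $\log n$. Finally, its proof needs $k$ of order $5^dH\log n$, where $H$ combines the density ratio with the thickness of the clusters.

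We ask for the number of neighbors at which the entire hierarchy becomes exact. Consistency results do not answer this question, because they ignore the many small clusters that sampling noise creates. An exact tree has to merge each of these at the right height.

Our starting point is that an omitted edge is harmless whenever a path of lighter edges joins its endpoints. For a smooth density, such a path usually needs one intermediate point, very close to an endpoint. The balls around these two nearby points almost coincide, so their counts differ by much less than the $\sqrt{\mu\log n}$ that separate concentration bounds would allow. This difference is the surplus $k-\mu$ that the graph needs.

Our contributions are:

- Matching upper and lower bounds on $k-\mu$ for the whole hierarchy, for densities with overlapping clusters and unbounded support (Theorem 1).
- A finite-sample condition for exactness with dimension-free constants, valid for all $\mu\ge1$ and in the presence of noise (Theorem 2). Corollary 1 contains the earlier recovery theorem.
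- An example showing that, without smoothness, order $H\mu$ neighbors can be necessary (Proposition 1).

## 2 PRELIMINARIES

The sample consists of $n\ge8$ independent points with density $f$ and law $P$ on $\mathbb R^d$. Almost surely all pairwise distances differ. Balls $B(z,r)$ are open, and $v_d$ is the volume of the unit ball. For a failure probability $\delta\in(0,1)$, we write $L=\log(n/\delta)$.

**Exact clustering.** Let $r_j(x)$ be the distance from a sample point $x$ to its $j$-th nearest other sample point, and let $\kappa=r_\mu$ be the core distance. The complete graph $G$ has the mutual-reachability weights
$$w(x,y)=\max\{\kappa(x),\kappa(y),\|x-y\|\}.$$
The clusters of a weighted graph at threshold $\varepsilon$ are the components formed by its edges of weight at most $\varepsilon$. A spanning subgraph of $G$ is *exact at* $\varepsilon$ if it has the same clusters there as $G$.

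**Approximate trees.** For $\mu\le k<n$, the subgraph $G_k$ keeps the pairs with $\|x-y\|\le\max\{r_k(x),r_k(y)\}$. An approximate tree is an MST of a connected graph between $G_k$ and $G$. A graph and its MST have the same clusters, so every approximate tree is exact wherever $G_k$ is. In real arithmetic and without work limits, the two checks pass precisely when the tree is exact at the thresholds they cover (Anonymous, 2027, Propositions 1 and 2). We define
$$k^\star(\mu)=\min\{k\ge\mu:\ G_k\text{ is exact at every threshold}\}.$$
For $k\ge k^\star(\mu)$, every approximate tree is an MST of $G$.

## 3 EXACTNESS OF THE WHOLE HIERARCHY

### 3.1 The number of neighbors for smooth densities

We use the following assumption.

**(S)** The density $f$ is positive and continuously differentiable. There are $\gamma\ge0$ and $\alpha_1,\alpha_2,R_0>0$ such that
$$\langle z,\nabla\log f(z)\rangle\le-\alpha_1\|z\|^{\gamma+1}\ \text{ for }\|z\|\ge R_0,\qquad \|\nabla\log f(z)\|\le\alpha_2(1+\|z\|)^\gamma\ \text{ for all }z.$$

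Every finite mixture of nondegenerate Gaussians $\mathcal N(m_i,\Sigma_i)$ satisfies (S) with $\gamma=1$, because $\nabla\log f(z)$ is a convex combination of the vectors $-\Sigma_i^{-1}(z-m_i)$.

**Theorem 1 (number of neighbors for the exact hierarchy).** *For every $d\ge2$ there is $c_d>0$ with the following property. If $f$ satisfies (S), there are $c,C,n_0>0$, depending only on $f$, such that for every $n\ge n_0$ and every $1\le\mu\le n^{c_d}$, with probability at least $1-1/n$,*
$$c\,\Delta\le k^\star(\mu)-\mu\le C\,\Delta,\qquad \Delta=(\mu+\log n)^{\frac{d-1}{2d}}(\log n)^{\frac{d+1}{2d}}.$$

For constant $\mu$, the hierarchy therefore needs $\Theta(\log n)$ neighbors. For $\mu\gg\log n$ it needs only $(1+o(1))\mu$, yet the choice $k=\mu$ fails with high probability. In the plane, the surplus then has order $\mu^{1/4}(\log n)^{3/4}$. Adding bridge edges between components does not help in this regime: by the theorem with $\mu=1$, the graph $G_k$ is already connected.

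The exponents arise as follows (proof: Sections A.2 and A.3). Take $\mu\ge\log n$ and an omitted edge $xy$ of length $\varepsilon$. The largest empty regions next to $x$ have radius about $t\varepsilon$, where $\mu t^d=\log n$. Moving a ball of radius $\varepsilon$ by this distance exchanges about $\mu t$ points, so the count can fall by $\sqrt{\mu t\log n}\asymp\Delta$. The upper bound needs an additional argument in the tails. The lower bound has to control the counts at all scales between $t\varepsilon$ and $\varepsilon$, at a cost in probability that is only polynomial.

### 3.2 A condition with dimension-free constants

A set $A$ is *$(c_0,s)$-thick* if $\operatorname{vol}(A\cap B(z,r))\ge c_0v_dr^d$ for all $z\in A$ and $r\le s$. Fix $c_0\in(0,1]$ and $H\ge1$. We call two points $x,y$ at distance $\varepsilon$ *linked* if there are $s\le\varepsilon$, $\lambda>0$ and a compact, connected, $(c_0,s)$-thick set $A\subseteq\{f\ge\lambda\}$ with
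$$\min\{c_0\lambda v_ds^d,\ P(A\cap B(x,\varepsilon)),\ P(A\cap B(y,\varepsilon))\}\ge\frac{k}{2nH}.$$
The set, its level and its scale may depend on the pair.

**Theorem 2 (exactness in every dimension).** *There are absolute constants $C,C_*$ such that the following holds with*
$$\Gamma=\min\{3^d,(2/c_0)^{C_*}\}.$$
*Let $CH(\mu+\Gamma L)\le k<n$ and $\bar\varepsilon\in(0,\infty]$. Suppose that $x,y\in\{f>0\}$ are linked whenever $\varepsilon=\|x-y\|<\bar\varepsilon$ and both $B(x,\varepsilon)$ and $B(y,\varepsilon)$ have probability at least $k/(2n)$. Then, with probability at least $1-\delta$, the graph $G_k$ is exact at all thresholds below $\bar\varepsilon$.*

Covering arguments pay a factor exponential in $d$ because they place a sample point in every small ball. We show instead that the two sides of any division of a thick connected set are joined by many close pairs, and we sample such pairs (Section A.4).

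**Corollary 1 (separated clusters, with or without noise).** *Let $A_1,\dots,A_q$ be compact, connected, $(c_0,r_0)$-thick sets at pairwise distance at least $3R$. Let $\lambda\le f\le\Lambda$ on their union and $f\le\lambda_0$ elsewhere. Put*
$$H=\frac{\Lambda}{c_0\lambda},\qquad\rho_{\rm lo}=\Big(\frac{k}{2n\Lambda v_d}\Big)^{1/d},\qquad\rho_{\rm up}=\Big(\frac{2k}{nc_0\lambda v_d}\Big)^{1/d}.$$
*For an absolute constant $C$, each of the following holds with probability at least $1-\delta$.*

(a) *If $k\ge CH(\mu+\Gamma L)$ and $\rho_{\rm lo}\le r_0$, then $G_k$ is exact at all thresholds below $\min\{R,(k/(4n\lambda_0v_d))^{1/d}\}$. If $\lambda_0=0$, it is exact at all thresholds below $3R$.*

(b) *If $\lambda_0=0$, $k\ge\max\{\mu,CH\Gamma L\}$ and $\rho_{\rm up}\le r_0$, then at every threshold in $[\rho_{\rm up},3R)$ the clusters of both $G_k$ and $G$ are the $q$ samples in $A_1,\dots,A_q$.*

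Theorem 3 of Anonymous (2027) assumes $\lambda_0=0$ and $2\rho_{\rm up}\le R\le r_0$. In that case, (b) shows that every approximate tree has $q-1$ edges of weight at least $3R$ and no other edge above $\rho_{\rm up}$. This gives the recovery, the cut gap and the passed check stated there. It removes the lower bound on $\mu$ and replaces $5^d$ by $\Gamma$, which for fixed thickness is bounded in $d$.

Part (a) asks for order $H\mu$ neighbors, whereas (b) does not. This difference is unavoidable.

**Proposition 1 (the factor $H$ is necessary).** *Let $500L\le\mu\le k\le10^{-4}\min\{H\mu,n\}$. There is a density in the plane as in Corollary 1, with this value of $H$ and with $q=1$, $\lambda_0=0$, $c_0=1/4$ and $r_0=R=1/2$, for which $G_k$ is inexact at a threshold below $R$ with probability at least $1-\delta$.*

## 4 RELATED WORK

**Neighbor graphs and spanning trees.** The closest result is the recovery theorem of Anonymous (2027). For the Euclidean MST, which is the case $\mu=1$, González-Barrios & Quiroz (2003) studied the least $k$ for which the neighbor graph contains the tree and obtained logarithmic bounds on regular supports. Connectivity of the planar neighbor graph needs $\Theta(\log n)$ neighbors (Xue & Kumar, 2004; Balister et al., 2005). Our lower bound for small $\mu$ uses their method of finding a rare local obstruction. Chen et al. (2020) cluster with $k=\mu$ and show that the result refines DBSCAN on core points. Replacing an edge by two shorter ones is the idea of the relative neighborhood graph (Toussaint, 1980), which Araujo Neto et al. (2017) applied to mutual reachability. We know of no earlier determination of the order of $k^\star(\mu)-\mu$ for growing $\mu$.

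**Recovering population clusters.** Maier et al. (2009) and Chaudhuri et al. (2014) allow noise, but they compare the output with level sets of $f$ and not with the exact sample hierarchy. The neighbor-graph theorem of Chaudhuri et al. takes $k\gtrsim(\Lambda/\lambda)d\log n$ and stretches the neighbor radii by at least $\sqrt2$, so it does not concern $G_k$.

**Connectivity in high dimension.** Hu (2026) finds the connectivity threshold of random geometric graphs on spheres uniformly in the dimension. As in that paper, we expose a base sample that covers almost everything and merge its components with reserve points. Merging in rounds along paths with two new vertices is due to Censor-Hillel et al. (2014). For general thick sets, we obtain these paths from reverse hypercontractivity (Borell, 1982; Mossel et al., 2006).

## 5 LIMITATIONS AND CONCLUSION

The upper bounds assume that the graph contains the exact $k$ nearest neighbors. The constants of Theorem 1 depend on $f$, and hence on $d$, and $\mu$ is limited to a small power of $n$. Its lower bound gives a failure at some threshold, which need not be the one a user selects. The constant $C_*$ in our proof is very large, so $\Gamma=3^d$ in moderate dimensions. We report no experiments.

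Within these limits, a sparse neighbor graph reproduces the complete hierarchy without any gap between the clusters, and Theorem 1 gives the necessary surplus of neighbors up to a constant factor. The leading constant and the behavior for larger $\mu$ remain open.

## A PROOFS

This appendix first collects two tools. It then proves the two halves of Theorem 1 and the statements of Section 3.2. Unnumbered constants $c,C$ may change from line to line.

### A.1 SETUP

Write $N(S)$ for the number of sample points in $S$, and put $D(S)=nP(S)$. A sample point $z$ has $\kappa(z)<\varepsilon$ if and only if $N(B(z,\varepsilon))\ge\mu+1$.

A pair $x,y$ is *omitted* if it is not an edge of $G_k$. With $\varepsilon=\|x-y\|$, it then satisfies
$$w(x,y)=\varepsilon,\qquad N(B(x,\varepsilon))\ge k+1,\qquad N(B(y,\varepsilon))\ge k+1.\tag{1}$$
A *detour* for this pair is a path from $x$ to $y$ whose steps are shorter than $\varepsilon$ and whose vertices have $\kappa<\varepsilon$.

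**Lemma 1 (detours).** *If every omitted pair at distance below $\bar\varepsilon$ has a detour, then $G_k$ is exact at all thresholds below $\bar\varepsilon$.*

*Proof.* We show by induction over the weights below $\bar\varepsilon$ that the endpoints of each edge of $G$ are joined in $G_k$ by edges of no larger weight. This is clear for edges of $G_k$. For an omitted pair, all edges of a detour are strictly lighter, and the induction hypothesis applies to each. □

**Lemma 2 (counts).** *Fix at most ten measurable rules, each assigning a Borel set to a triple of points. With probability at least $1-\delta/4$, every set $S$ assigned to a triple of sample points, repetitions allowed, satisfies*
$$\big|\sqrt{N(S)}-\sqrt{D(S)}\big|\le6\sqrt L.\tag{2}$$
*In particular, $|N(S)-D(S)|\le12\sqrt{D(S)L}+36L$, and*
$$N(S)/2<D(S)<2N(S)\quad\text{whenever }\max\{N(S),D(S)\}\ge500L.\tag{3}$$

*Proof.* Given the triple, the number $Z$ of other sample points in $S$ is binomial. Chernoff's bound and the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ give
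$$\Pr\big[|\sqrt Z-\sqrt{\mathbb EZ}|\ge3\sqrt L\big]\le2e^{-9L}.$$
Both $|N(S)-Z|$ and $|D(S)-\mathbb EZ|$ are at most $3$, and $2\sqrt3\le3\sqrt L$. A union bound over at most $10n^3$ sets proves (2). The other claims follow by squaring. □

### A.2 THE UPPER BOUND OF THEOREM 1

This subsection constructs a detour for every omitted pair. Constants may depend on $f$, and $n$ is large. Assume $\mu\le n^{1/(4d)}$ and take $\delta=1/n$. Put
$$M=\mu+L,\qquad t=(L/M)^{1/d},\qquad\Delta'=\sqrt{MtL}.$$
Then $\Delta\le\Delta'\le2\Delta$ and $\Delta'\ge L$. Let $k=\mu+\lceil K\Delta'\rceil$, where the large constant $K$ is chosen last. Thus $k\ge\max\{M,KL\}$.

**The inner ball.** Integrating (S) along rays gives
$$\log f(0)-\alpha_2(1+\|z\|)^{\gamma+1}\le\log f(z)\le C-\frac{\alpha_1\|z\|^{\gamma+1}}{\gamma+1}.$$
Hence there are radii $T_0<T$, both constant multiples of $L^{1/(\gamma+1)}$, with two properties. On the *inner ball* $\{\|z\|\le T_0\}$ we have $f\ge n^{-1/2}$. With probability at least $1-n^{-2}$, the whole sample lies in $B(0,T)$. On $B(0,5T)$, the norm of $\nabla\log f$ is at most $g=\alpha_2(1+5T)^\gamma$.

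Let $s_0=n^{-1/(4d)}$ and take a grid of cubes of diameter $s_0/10$. Fewer than $n$ cubes lie in the inner ball, and each has expected count at least $cn^{1/4}$. With probability at least $1-n^{-2}$, each contains more than $\mu$ points. Every point of the inner ball is within $s_0/5$ of all points of one of these cubes. Following line segments, we obtain:

**(I)** All sample points of the inner ball have $\kappa<s_0$, and they are connected to each other within this ball by steps shorter than $s_0$.

**Steps toward the inner ball.** Write $\hat u=u/\|u\|$. For $T_0<\|u\|<T$ and $0<\varepsilon<2T$, define
$$Q(u)=B(u-\beta\varepsilon\hat u,\ \beta^2\varepsilon).$$
If the constant $\beta>0$ is small enough, every $u'\in Q(u)$ satisfies $\|u'-u\|<\varepsilon$, $\|u'\|<\|u\|$, and
$$f(v+u'-u)\ge e^{\beta^2\varepsilon g}f(v)\qquad\text{for all }v\in B(u,\beta T).\tag{4}$$
To see (4), let $z$ lie on the segment from $v$ to $v+u'-u$. Then $\|z-u\|\le5\beta T$. Since $T/T_0$ is constant, $\|z\|\ge T_0/2$ and $\|\hat z-\hat u\|\le C\beta$. By (S),
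$$\langle u'-u,\nabla\log f(z)\rangle\ge\beta\varepsilon\big(\alpha_1(T_0/2)^\gamma-C\beta g\big)\ge\beta^2\varepsilon g,$$
where the last step uses $(T_0/2)^\gamma\ge cg$. Integration along the segment gives (4).

Set $K_1=48/\beta^2$, choose $K_2\ge1$ with $\beta^{2d}e^{\beta^2K_2}\ge16$, and put
$$\omega=\min\{1,K_1\sqrt{L/M}\}.$$
We apply Lemma 2 to the six kinds of sets counted below. Each is determined by $x$, $y$ and at most one further sample point.

Let $x,y$ be omitted and let $\varepsilon=\|x-y\|$. Abbreviate $B_u=B(u,\varepsilon)$, $N_u=N(B_u)$ and $D_u=D(B_u)$. By (1) and (3), $k/2\le N_x/2\le D_x\le2N_x$.

**Case 1: $\varepsilon g\le\omega$.** On $B(x,2\varepsilon)$, the density varies by a factor of at most $e^4$. Let $\tau=(500e^4L/D_x)^{1/d}$, which is at most $1/2$ for large $K$. The ball $B(x+\tau(y-x),\tau\varepsilon)$ lies in $B_y\cap B(x,2\tau\varepsilon)$ and has expected count at least $500L$. It therefore contains a sample point $z$. The path $x,z,y$ is a detour once we show $N_z\ge\mu+1$.

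The sets $B_x\setminus B_z$ and $B_z\setminus B_x$ have expected counts at most $C\tau D_x$. Translating $B_x$ to $B_z$ shows $D_z\ge e^{-2\tau\omega}D_x$. We apply Lemma 2 to the two differences and use $\tau D_x\ge L$ to get
$$N_z\ge N_x-C\big(\sqrt{\tau D_xL}+\omega\tau D_x\big),\tag{5}$$
with $C$ independent of $K$.

Suppose $N_x\ge4\mu$. For large $K$, both $\tau$ and $L/D_x$ are small, so the subtracted term is at most $N_x/2$. Hence $N_z\ge2\mu\ge\mu+1$.

Otherwise $M\le N_x<4M$, so $D_x\le8M$ and $\tau\le Ct$. The subtracted term is then at most $C(\Delta'+K_1t\sqrt{ML})\le K\Delta'$. Hence $N_z\ge k+1-K\Delta'\ge\mu+1$.

In the remaining cases, $\varepsilon>\omega/g>s_0$, because $\omega\ge cn^{-1/(8d)}$ and $g$ is polylogarithmic. By (I) and symmetry, it suffices to lead $x$ into the inner ball by steps shorter than $\varepsilon$ through points with $\kappa<\varepsilon$.

**Case 2: $\omega<\varepsilon g\le K_2$.** Since $gT\to\infty$, we have $\varepsilon\le\beta T$. Let $u$ be a sample point outside the inner ball with $D_u\ge D_x$. For large $K$,
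$$D(Q(u))\ge\beta^{2d}e^{-2K_2}D_x\ge500L,$$
so $Q(u)$ contains a sample point $u'$. By (4), $D_{u'}\ge e^{\beta^2\omega}D_x$. Two applications of (2) give
$$\sqrt{N_{u'}}\ge(1+\beta^2\omega/2)\sqrt{D_x}-6\sqrt L\ge\sqrt{k+1}-12\sqrt L+\beta^2\omega\sqrt k/4.$$
For $K\ge K_1^2$ we have $\omega\sqrt k\ge K_1\sqrt L$, so $N_{u'}\ge k+1$ and $\kappa(u')<\varepsilon$. Start at $u=x$ and repeat. The norm strictly decreases and the sample is finite, so the path reaches the inner ball.

**Case 3: $\varepsilon g>K_2$.** Put $\lambda=D_x/(2nv_d\varepsilon^d)$. The set $B_x\cap\{f\ge\lambda\}$ has expected count at least $D_x/2\ge500L$. We first move to a sample point in it.

Now let $u$ be any sample point outside the inner ball with $f(u)\ge\lambda$. By (4) with $v=u$, we have $f\ge e^{\beta^2K_2}\lambda$ on $Q(u)$. Thus $D(Q(u))\ge8D_x\ge4k$, and $Q(u)\subseteq B_u$ contains more than $2k$ sample points. Hence $\kappa(u)<\varepsilon$, and we can move to a sample point of smaller norm at which again $f\ge\lambda$. This path also reaches the inner ball.

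By Lemma 1, $k^\star(\mu)\le k$ with probability at least $1-1/(2n)$. □

### A.3 THE LOWER BOUND OF THEOREM 1

This subsection builds a local configuration in which an omitted edge is the unique lightest edge at one endpoint. It then shows that the sample contains such a configuration.

We use a standard maximal inequality. For $j$ independent, identically distributed points in $\mathbb R^d$, the supremum over all balls of the absolute deviation of the count from its mean has second moment at most $C_dj$ (van der Vaart & Wellner, 1996, Theorem 2.14.1, applied to the VC class of balls). Conditioning on the number of points gives, for a Poisson process $\Pi$ and a fixed set $U$,
$$\mathbb E\sup_{B\text{ a ball}}\big|\Pi(B\cap U)-\mathbb E\Pi(B\cap U)\big|^2\le C_d\,\mathbb E\Pi(U).\tag{6}$$

**Lemma 3 (two isolated peaks).** *For $d\ge2$ there are $K_0,C\ge1$, depending only on $d$, with the following property. Let $\ell\ge\max\{1,\log\mu\}$ and $\mu\ge K_0\ell$. Put $t=(\ell/\mu)^{1/d}$ and $\sigma=\lceil\sqrt{\mu t\ell}\rceil$. Then there is $m_0\in[\mu/2,\mu-1]$ such that, for all $m\in[m_0,m_0+1]$ and $\|x-y\|=1$, a Poisson process $\Pi$ of intensity $m/v_d$ satisfies*
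$$\Pi(B(x,1))=\Pi(B(y,1))=\mu+\sigma,\qquad\Pi(B(z,1))\le\mu-2\ \text{ for all }z\in\Pi\cap B(x,1)\tag{7}$$
*with probability at least $e^{-C\ell}$.*

*Proof.* By invariance, take $x=0$ and $y=(4/5,3/5,0,\dots,0)$. Let $\theta=\lceil\sqrt{\mu\ell}\rceil$, so that $\ell\le\sigma\le\theta$. Until $m_0$ is chosen, all estimates are uniform over $m\in[\mu/2,\mu]$.

*Cells.* Put $t_j=2^{-j}/4$, and let $J\ge0$ be minimal with $t_J\le t$. Then $t_J\ge t/4$ and $J\le\log_2(1/t)\le C\ell$. Let $\eta=1/(40\sqrt d)$. For $o\in\{x,y\}$, $\xi\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ and $0\le j\le J$, define the level-$j$ cell
$$R_j(o,\xi)=\{u:\ \|u-o-\xi\|<\eta,\quad 1-\eta t_j<\|u-o\|<1-\eta t_j/2\}.$$
The cells are pairwise disjoint and avoid $B(x,1/4)\cup B(y,1/4)$. A level-$j$ cell has volume at least $ct_j$. We need three geometric facts.

**(G1)** *If $\|z-o\|\ge t_j/2$, then $B(z,1)$ misses some level-$j$ cell of $o$.* Choose $\xi$ with $\langle\xi,z-o\rangle\le-\|z-o\|/\sqrt d$. Every $u\in R_j(o,\xi)$ satisfies $\|u-z\|^2\ge1-2\eta t_j+\|z-o\|/\sqrt d>1$.

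**(G2)** *If $\|z-o\|\ge1/4$, then $B(z,1)$ meets at most $d$ level-$0$ cells of $o$.* By the parallelogram identity, one of the points $o\pm\xi$ has distance at least $\sqrt{17/16}>1+\eta$ from $z$.

**(G3)** *The ball $B(x,1)$ contains all cells of $x$, and the cells of $y$ with $\xi\in\{-\mathbf e_1,-\mathbf e_2\}$. All other cells lie outside $B(x,5/4)$.* Indeed, $\|y+\xi\|^2$ equals $2/5$ and $4/5$ for these two directions and is at least $2$ otherwise. The map $u\mapsto y-u$ gives the corresponding statement for $y$.

*Background.* Let $O=B(x,t_J/2)\cup B(y,t_J/2)$, so that $\mathbb E\Pi(O)\le\ell$. Let $\Pi_0$ be the restriction of $\Pi$ to the complement of $O$. Put $Z(z)=\Pi_0(B(z,1))$ and $\bar Z=Z-\mathbb EZ$, and note that $m-\ell\le\mathbb EZ(z)\le m$. Define
$$W=\sup_{z\in B(x,2)}\frac{|\bar Z(z)|}{\sqrt\mu},\qquad W_j=\max_{o\in\{x,y\}}\ \sup_{\|z-o\|\le t_j}\frac{|\bar Z(z)-\bar Z(o)|}{\sqrt{\mu t_j}}.$$
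For $\|z-o\|\le t_j$, the balls $B(z,1)$ and $B(o,1)$ differ only within the shell $1-t_j\le\|u-o\|\le1+t_j$, whose expected count is at most $C\mu t_j$. Thus (6) gives $\mathbb EW_j^2\le C$, and likewise $\mathbb EW^2\le C$. By Markov's inequality, with probability at least $1/2$,
$$W^2+\sum_{j=0}^J\lceil W_j\rceil^2\le C\ell.\tag{8}$$

Under (8), the nonnegative integers $\lceil W_j\rceil$ have sum at most $C\ell$, so their vector takes at most $2^{C\ell+J+1}$ values. The pair $(Z(x),Z(y))$ takes at most $C\mu^2\le Ce^{2\ell}$ values. By the pigeonhole principle, there is an event $\mathcal E$ of probability at least $e^{-C\ell}$ on which (8) holds and on which $Z(x)$, $Z(y)$ and all $a_j=\lceil W_j\rceil$ have fixed values.

*Added points.* We add independent uniform points to the cells in three stages and evaluate the counts on $\mathcal E$.

First, add $b_j=\lceil a_j\sqrt{\mu t_j}\rceil+4\sigma$ points to every level-$j$ cell. By (8), Cauchy–Schwarz and $(J+1)\sqrt t\le C$, these are at most $C\theta$ points in total. So there is a positive integer $C_2$, depending only on $d$, such that every $B(z,1)$ with $z\in B(x,2)$ now has a count within $C_2\theta-1$ of $m$. Set
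$$h=(2C_2+2)\theta,\qquad m_0=\mu+\sigma-(2d+2)h-C_2\theta.$$
For large $K_0$, we have $m_0\in[\mu/2,\mu-1]$. From now on $m\in[m_0,m_0+1]$, so these counts are within $C_2\theta$ of $m_0$.

Second, add $h$ points to every level-$0$ cell. By (G3), the counts of $B(x,1)$ and $B(y,1)$ now lie in $[\mu+\sigma-2C_2\theta,\ \mu+\sigma]$.

Third, add at most $2C_2\theta$ points to each of $R_0(x,-\mathbf e_1)$ and $R_0(y,\mathbf e_1)$ so that both counts equal $\mu+\sigma$. This is possible because each of these cells lies in one of the two balls and misses the other. In all three stages, the numbers of added points are deterministic.

*Verification of (7).* Let $z\in B(x,1)$ be a point of the resulting configuration, so $z\notin O$. If $z$ has distance at least $1/4$ from both $x$ and $y$, then (G2) bounds the count of $B(z,1)$ by
$$m_0+C_2\theta+2dh+4C_2\theta=\mu+\sigma-4\theta\le\mu-2.$$
Otherwise, $t_j/2\le\|z-o\|<t_j$ for some $o$ and some $j\le J$. By (G3), every added point in $B(z,1)$ also lies in $B(o,1)$. By (G1), at least $b_j$ added points of $B(o,1)$ lie outside $B(z,1)$. The count is therefore at most
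$$\mu+\sigma+a_j\sqrt{\mu t_j}+\ell-b_j\le\mu-2\sigma\le\mu-2.$$

*Change of measure.* Let $\mathbb Q$ be the law of $\Pi_0$ together with the added points. We have shown that (7) has $\mathbb Q$-probability at least $e^{-C\ell}$. For a cell $R$, let $b_R$ be the total number of points added to it, and let $V_R=\mathbb E\Pi(R)$. With $(i)_b$ denoting the falling factorial, the density of $\mathbb Q$ with respect to the law of $\Pi$ is
$$\mathcal L=e^{\mathbb E\Pi(O)}\,\mathbf 1\{\Pi(O)=0\}\prod_R\frac{(\Pi(R))_{b_R}}{V_R^{b_R}}.$$
A Poisson variable $Y$ with mean $V$ satisfies
$$V^{-2b}\,\mathbb E\big[(Y)_b^2\big]=\sum_{i=0}^b\binom bi^2i!\,V^{-i}\le e^{b^2/V}.$$
By independence,
$$\log\mathbb E\mathcal L^2\le\ell+\sum_R\frac{b_R^2}{V_R}\le\ell+C\Big(\frac{\theta^2}{\mu}+\sum_ja_j^2+\sum_j\frac{\sigma^2}{\mu t_j}\Big)\le C\ell,$$
where we used $\sum_j1/t_j\le8/t$. Cauchy–Schwarz now gives $\Pr[(7)]\ge\mathbb Q[(7)]^2/\mathbb E\mathcal L^2\ge e^{-C\ell}$. □

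*Proof of the lower bound.* Let $\ell=c_d\log n$, where $c_d\le1/(4d)$ is chosen below. Then $\log\mu\le\ell$. Put
$$k=\mu+\sigma\ \text{ if }\mu\ge K_0\ell,\qquad k=\lceil2K_0\ell\rceil\ \text{ otherwise}.$$
In both cases, $k-\mu\ge c\Delta$ and $k\le2n^{c_d}$ for large $n$. It suffices to show that $G_k$ is inexact at some threshold, since its subgraphs are then inexact too.

Consider a homogeneous Poisson process of intensity $\nu$, a location $z_0$, and the radius $r$ with $\nu v_dr^d=k$. We claim that, with probability at least $e^{-C\ell}$, the points in $B(z_0,4r)$ force inexactness whatever lies outside. Here $C$ depends only on $d$.

Suppose first that $\mu<K_0\ell$. Take two balls of radius $r/10$, one centered at $z_0$ and one centered at distance $r$ from it. With probability at least $e^{-Ck}$, each contains exactly $k+1$ points and the rest of $B(z_0,4r)$ is empty. At threshold $2r$, these points form one cluster of $G$ and two clusters of $G_k$.

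Now suppose that $\mu\ge K_0\ell$. Call an ordered pair $(x,y)$ of process points a *witness* if

- $x\in B(z_0,r/10)$,
- $\nu v_d\|x-y\|^d\in[m_0,m_0+1]$, and
- the remaining points satisfy (7) when $\varepsilon=\|x-y\|$ is the unit of length.

For a witness, $r/2\le\varepsilon\le r$. Both endpoints have $k$ other points closer than $\varepsilon$, so the pair is omitted and has weight $\varepsilon$. Any other point $z\in B(x,\varepsilon)$ has at most $(\mu-3)+2$ other points within distance $\varepsilon$, so $\kappa(z)>\varepsilon$. Hence $xy$ is the only edge of $G$ at $x$ with weight at most $\varepsilon$, and $G_k$ is inexact at $\varepsilon$.

There is at most one witness. Indeed, let $(x',y')$ be a witness with $\|x'-y'\|\le\varepsilon$. Then $\kappa(x')<\varepsilon$ and $\|x'-x\|<\varepsilon$, which forces $x'=x$ and then $y'=y$. The probability of a witness thus equals the expected number of witnesses. By the Mecke formula and Lemma 3, this is at least $10^{-d}k\,e^{-C\ell}$, because the admissible positions of $x$ and of $y$ have intensity measure $10^{-d}k$ and $1$. This proves the claim. Choose $c_d$ so that its probability bound is at least $n^{-1/4}$.

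Next take a Poisson process of intensity $nf$. On the unit ball, $f$ is Lipschitz and at least some $f_0>0$. This ball contains at least $\sqrt n$ disjoint balls $V$ of radius $4(k/(nf_0v_d))^{1/d}$. In each $V$, split the process into a homogeneous process of intensity $\nu=n\inf_Vf$ and an independent remainder. The remainder has expected size $O(k(k/n)^{1/d})=o(1)$. Hence the balls force inexactness independently, each with probability at least $n^{-1/4}/2$.

The probability that none does is at most $\exp(-n^{1/4}/2)$. The process has exactly $n$ points with probability at least $1/(e\sqrt n)$, and conditioned on this event it is our sample. Thus $k^\star(\mu)>k$ except with probability $e\sqrt n\exp(-n^{1/4}/2)\le1/(2n)$. Together with Section A.2, this proves Theorem 1. □

### A.4 CONNECTIVITY OF THICK SETS

This subsection removes the dependence on the dimension. All its constants are absolute.

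We use Gaussian reverse hypercontractivity (Borell, 1982; for the two-function form on the cube, see Mossel et al., 2006, Corollary 3.3). Let $U,V$ be jointly Gaussian, each with law $\Phi=\mathcal N(z,\varsigma^2I)$, and with cross-covariance $\rho\varsigma^2I$, where $0<\rho<1$. Then all Borel sets $E,F$ satisfy
$$\Pr[U\in E,\ V\in F]\ge\big(\Phi(E)\Phi(F)\big)^{1/(1-\rho)}.\tag{9}$$

For a scale $s$, write $v=v_ds^d$ and
$$\mathcal I(E,F)=\operatorname{vol}\{(u,u')\in E\times F:\ \|u-u'\|<s\}.$$

**Lemma 4 (close pairs across a division).** *There is an absolute constant $d_0\ge30$ such that the following holds for $d\ge d_0$ and $c_0\ge e^{-d/d_0}$. Let $A=E\cup F$ be compact, connected and $(c_0,s)$-thick, with $E,F$ Borel. Suppose that $E\supseteq A\cap B(x,s)$ and $F\supseteq A\cap B(y,s)$ for some $x,y\in A$. Then*
$$\mathcal I(E,F)\ge\zeta v^2,\qquad\zeta=c_0^{60}/120.$$

*Proof.* Scale to $s=1$ and suppose that $\mathcal I(E,F)<\zeta v_d^2$. Stirling's formula gives
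$$1\le(2\pi e/d)^{d/2}/v_d\le3\sqrt d.$$
So the uniform density on the unit ball is at most $3\sqrt d$ times the density of $\mathcal N(0,I/d)$. Consider a walk from $z$ with $60$ independent steps, each uniform on the unit ball. The law of its endpoint is at most $(3\sqrt d)^{60}\Phi_z$, where $\Phi_z=\mathcal N(z,60I/d)$.

From any $z\in A$, the walk stays in $A$ with probability at least $c_0^{60}$. Hence
$$\Phi_z(A)\ge2a,\qquad a=\tfrac12\big(c_0/(3\sqrt d)\big)^{60}.$$

A walk from $x$ that stays in $A$ is in $E$ after one step. If it ends outside $E$, a later step leads from $E$ to $F$. Every position after the start has density at most $1/v_d$, so a given later step does this with probability at most $\mathcal I(E,F)/v_d^2<\zeta$. The walk therefore ends in $E$ with probability at least $c_0^{60}/2$, and $\Phi_x(E)\ge a$. Likewise $\Phi_y(F)\ge a$.

The sets $\{z\in A:\Phi_z(E)\ge a\}$ and $\{z\in A:\Phi_z(F)\ge a\}$ are closed and nonempty, and they cover $A$. Since $A$ is connected, they share a point $z$. Apply (9) to $\Phi_z$ with $\rho=1-1/240$ to get $\Pr[U\in E,V\in F]\ge a^{480}$.

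Here $U-V\sim\mathcal N(0,I/(2d))$, so $\Pr[\|U-V\|\ge1]\le(2/e)^{d/2}$ by the chi-square Chernoff bound. For large $d_0$, our assumptions give $a^{480}\ge2(2/e)^{d/2}$. Thus
$$\Pr[U\in E,\ V\in F,\ \|U-V\|<1]\ge(2/e)^{d/2}.$$
The joint density of $(U,V)$ is at most
$$(120\pi/d)^{-d}\,240^{d/2}=(2\pi e/d)^{-d}(e^2/15)^{d/2}\le v_d^{-2}\,2^{-d/2}.$$
Hence $\mathcal I(E,F)\ge(4/e)^{d/2}v_d^2$, a contradiction. □

**Lemma 5 (connectivity).** *Let $A\subseteq\{f\ge\lambda\}$ be nonempty, compact, connected and $(c_0,s)$-thick, and suppose that $\varphi:=nc_0\lambda v_ds^d\ge C\Gamma L$. Draw $n'\in[n/2,n]$ independent points from $P$. With probability at least $1-e^{-5L}$, those in $A$ form a nonempty set that is connected by steps shorter than $s$.*

*Proof.* Take $C_*=2d_0$. Thickness gives $\varphi\le nP(A)\le n$, so $n\ge C\Gamma L$.

Suppose first that $\Gamma=3^d$. Take a maximal $(s/6)$-separated subset of $A$. The balls of radius $s/12$ around its points are disjoint and have probability at least $4^{-d}/n$, so it has at most $4^dn\le n^3$ points. For each such point $z$, the set $A\cap B(z,s/3)$ has probability at least $CL/n$. With the required probability, all these sets are occupied. The open balls of radius $s/2$ around the sample points in $A$ then cover $A$, and the connectedness of $A$ gives the claim.

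Otherwise $\Gamma=(2/c_0)^{2d_0}<3^d$. This implies $d\ge d_0$, $c_0\ge e^{-d/d_0}$ and $\Gamma\ge1/\zeta$. So Lemma 4 applies, and $n\lambda v\ge\varphi\ge CL/\zeta$.

*Base sample.* Expose $\lfloor n'/2\rfloor$ points, and let $Y$ consist of those in $A$. Let $O=A\setminus\bigcup_{u\in Y}B(u,s)$. Each point of $A$ lies in $O$ with probability at most $e^{-\varphi/5}$. Hence each of the events "$P(O)>1/n$" and "a later point falls in $O$" has probability at most $ne^{-\varphi/5}$. Fix a base sample with $P(O)\le1/n$. Then $Y\ne\emptyset$ and $\operatorname{vol}(O)\le1/(n\lambda)\le\zeta v/2$.

*Rounds.* We expose $\lceil25L\rceil$ rounds, each with two batches of $b=\lceil6/(\zeta\lambda v)\rceil$ new points. For large $C$, this uses at most $n/4$ points. Two points of $Y$ are in the same *class* if the exposed points of $A$ connect them by steps shorter than $s$.

Suppose that there are at least two classes before a round, and fix one class $S$. Let $E$ and $F$ be the parts of $A$ at distance less than $s$ from $S$ and from $Y\setminus S$, respectively. Lemma 4, applied to $E$ and $F\cup O$, gives
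$$\mathcal I(E,F)\ge\zeta v^2-v\operatorname{vol}(O)\ge\zeta v^2/2.$$

Mark each new point $u\in A$ independently with probability $\lambda/f(u)$. Let $\Xi$ count the pairs at distance less than $s$ that consist of a marked first-batch point in $E$ and a marked second-batch point in $F$. Then
$$\mathbb E\Xi=b^2\lambda^2\mathcal I(E,F)\ge3b\lambda v.$$
Sorting pairs of pairs by the points they share gives
$$\mathbb E\Xi^2\le(\mathbb E\Xi)^2+(1+2b\lambda v)\,\mathbb E\Xi\le2(\mathbb E\Xi)^2.$$
So $\Xi>0$ with probability at least $1/2$, and in that case $S$ merges with another class.

The number of classes drops by at least half the number of classes that merge. Each round therefore multiplies the expectation of the number of classes minus one by at most $3/4$. More than one class remains at the end with probability at most $n(3/4)^{25L}\le e^{-6L}$. Every later point in $A\setminus O$ is adjacent to $Y$. The total failure probability is at most $e^{-6L}+2ne^{-\varphi/5}\le e^{-5L}$. □

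### A.5 PROOFS OF THE STATEMENTS OF SECTION 3.2

*Proof of Theorem 2.* Condition on two sample points $x,y$ at distance $\varepsilon<\bar\varepsilon$ whose balls of radius $\varepsilon$ both have probability at least $k/(2n)$. Choose $A,s,\lambda$ that link them. By Lemma 5, the other sample points in $A$ are connected by steps shorter than $s$, except with probability $e^{-5L}$. Each of $A\cap B(x,\varepsilon)$ and $A\cap B(y,\varepsilon)$ contains one of these points, except with probability $e^{-5L}$.

A union bound shows that, with probability at least $1-\delta/2$, every such pair is joined by a path with steps shorter than $\varepsilon$ whose interior vertices $z$ satisfy
$$D(B(z,\varepsilon))\ge k/(2H)\ge\max\{500L,\,2\mu\}.$$
Now apply Lemma 2 to the balls $B(z,\|x-y\|)$. By (3), these interior vertices have $\kappa<\varepsilon$. By (1) and (3), every omitted pair at distance below $\bar\varepsilon$ is among the pairs considered. It thus has a detour, and Lemma 1 applies. □

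*Proof of Corollary 1.* (a) Let $\varepsilon=\|x-y\|$ be below the stated bound, and let both balls have probability at least $k/(2n)$. The noise contributes at most $k/(4n)$ to each. Their union has diameter less than $3R$, so it meets just one set $A_i$, which gives each ball probability at least $k/(4n)$. In particular, $\Lambda v_d\varepsilon^d\ge k/(4n)$. Hence $A_i$ and $s=\min\{\varepsilon,\rho_{\rm lo}\}$ link the pair, with $2H$ in place of $H$.

If $\lambda_0=0$ and $\varepsilon<3R$, then $x,y\in\{f>0\}$ lie in the same $A_i$ and their balls meet no other cluster, so the same argument applies. Theorem 2 proves both claims.

(b) Each $A_i$ has probability at least $2k/n$, so $q\le n$. By Lemma 5 with $s=\rho_{\rm lo}$ and a union bound, the sample in every $A_i$ is nonempty and connected by steps shorter than $\rho_{\rm lo}$. Every sample point $z$ has $D(B(z,\rho_{\rm lo}))\le k/2$ and $D(B(z,\rho_{\rm up}))\ge2k$. By (3), $\rho_{\rm lo}\le r_k(z)<\rho_{\rm up}$. The connecting steps are therefore edges of $G_k$ of weight below $\rho_{\rm up}$. Edges between different clusters have weight at least $3R$. □

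*Proof of Proposition 1.* Put $\psi=10\sqrt{k/n}\le1/10$ and take a square frame with a slit in its top bar:
$$A=[-2,2]^2\setminus\Big((-1,1)^2\cup\big((-\psi/2,\psi/2)\times[1,2]\big)\Big).$$
This set is compact and connected. It is a union of unit squares and hence $(1/4,1/2)$-thick. Let $f=\Lambda$ on its upper half and $f=4\Lambda/H$ on its lower half. Normalization gives $1/12\le\Lambda\le1/5$. We apply Lemma 2 to the balls below.

A sample point $z$ in the top bar has $D(B(z,\psi))\ge n\pi\psi^2/48>6k$, so $r_k(z)<\psi$. No edge of $G_k$ therefore joins the two halves of this bar. The two balls $B((\pm\psi/2,3/2),\psi)$ are also occupied, so $G$ has an edge across the slit of weight below $3\psi$.

A sample point $z$ in the bottom bar has $D(B(z,4\psi))\le4100k/H\le\mu/2$, so $\kappa(z)\ge4\psi$.

Any edge of length at most $3\psi$ that crosses the vertical axis has both endpoints in the top bar or both in the bottom bar. At threshold $3\psi<R$, the graph $G_k$ thus has no edge across this axis, whereas $G$ has one. □
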